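# The Arithmetical Strength of Corecursive Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corecursive resolution constructs finite evidence for Horn clause goals whose resolution diverges but never fails. We determine which goals have such evidence when lemmas may be arbitrary types of System $F_\omega$ and the guard on corecursion is left unchanged. Our results concern ground goals and non-overlapping programs without existential variables.

A goal has evidence exactly when elementary arithmetic proves that its resolution never fails. With kinds of order one, the corresponding theory is Buss's bounded arithmetic $S_2$. We characterise every intermediate order and show that each proves more goals than the one before. We also measure the effect of equality axioms: three fixed equations raise the strength at order one from $S_2$ to full second-order arithmetic.

**Keywords:** Horn Clause Logic, Corecursion, Type Class Resolution, Bounded Arithmetic, Löb Induction.

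## 1 Introduction

Type class resolution reads instance declarations as Horn clauses and turns a derivation into a program, called its *evidence*. We call a goal *safe* if its derivation never reaches a subgoal that matches no clause. A safe goal may have an infinite derivation, and a compiler then needs a finite term that unfolds to it.

Cycle detection [13] provides such a term when subgoals repeat. The *corecursive resolution* of Fu, Komendantskaya, Schrijvers and Pond [8] goes further. It allows a lemma to be used in its own proof, provided that the proof begins with a program clause. For example, under the clause $\kappa : P\,(S\,x)\Rightarrow P\,x$ the goal $P\,Z$ never repeats, but the lemma $\forall x.\,P\,x$ has the evidence $\mu\alpha.\,\kappa\,\alpha$.

Their paper closes with a harder program, $\Phi_D$:
$$\kappa_1 : D\ n\ (S\,m)\Rightarrow D\ (S\,n)\ m \qquad\qquad \kappa_2 : D\ (S\,m)\ Z\Rightarrow D\ Z\ m$$
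The goal $D\,Z\,Z$ is safe, but its derivation contains no loop. The authors expected that finite evidence would require equality axioms, such as the defining equations of addition. They left the effect of such axioms as future work [8, Section 7 and Appendix C.4].

In fact a nested implication suffices. Put $W(x) = \forall y.\ D\,(S\,y)\,x\Rightarrow D\,x\,y$. Then $\kappa_2$ has type $W(Z)$, and
$$\begin{aligned}
\mathit{step} &= \lambda p.\lambda u.\ \kappa_1\,(p\,(\kappa_1\,u)) &&:\ \forall x.\ W(x)\Rightarrow W(S\,x),\\
\mathit{run} &= \mu\alpha.\lambda p.\ \kappa_1\,(p\,(\kappa_1\,(\mathit{step}\ p\ (\alpha\,(\mathit{step}\ p))))) &&:\ \forall x.\ W(x)\Rightarrow D\,(S\,x)\,x.
\end{aligned}$$
Thus $\kappa_2\,(\mathit{run}\ \kappa_2)$ is evidence for $D\,Z\,Z$.

This solution exploits a symmetry of $\Phi_D$, and it leaves the real question open. *Which safe goals have finite evidence, and what do equality axioms add?* We answer this question for lemmas in System $F_\omega$, the standard target of dictionary translation, using the guard of [8]. Let $\mathrm{CR}_k$ be the resulting calculus with kinds of order at most $k\ge1$, and let $\mathrm{CR}_\omega$ be the union of these calculi. For non-overlapping programs without existential variables, Theorem 1 gives the following equivalences.

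| A ground goal has evidence in | exactly when its safety is provable in |
|---|---|
| $\mathrm{CR}_1$ | bounded arithmetic $S_2$ |
| $\mathrm{CR}_\omega$ | elementary arithmetic $\mathrm{EA}=I\Delta_0+\exp$ |
| $\mathrm{CR}_k$ with three fixed equations | arithmetic of order $k+1$ |

So any elementary argument for safety, even a classical one, can be turned into guarded evidence, whatever the shape of the derivation. Conversely, $F_\omega$ gives nothing beyond elementary arguments. There are three obstacles to proving this.

*1. How can a weak arithmetic justify impredicative evidence?* A failing branch is a finite object. In Section 4 we turn it into a finite model of the whole calculus in which the goal is false.

*2. Where does the calculus find numbers?* It has no axiom saying that constructors are injective or distinct, and no axiom of infinity. In Section 5 we derive a modality $\rhd$ from the guard. The formulas $\bot,\rhd\bot,\rhd\rhd\bot,\dots$ will serve as numbers: if two of them coincide, they are true.

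*3. How does a classical proof yield a coinductive hypothesis?* Classical reasoning is available only relative to the current subgoal, which changes at every step. In Section 6 we construct a lemma that survives these changes. It records the derivation in a heap whose addresses are formulas, arranged so that a clash of addresses proves the current subgoal.

Sections 2 and 3 give the definitions and the main theorem. Section 7 derives completeness for regular invariants of programs with linear heads, a goal that needs equations, and the strict hierarchy. Sections 8 and 9 discuss earlier work and limitations.

## 2 Preliminaries: Evidence with Polymorphic Lemmas

We use first-order terms over a finite signature. An atom is a term with a predicate symbol at its root, and $g$ ranges over both function and predicate symbols. The applicative terms of [8] are covered by a binary symbol for application.

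**Definition 1 (Program).** A program $\Phi$ is a finite set of clauses $\kappa : B_1,\dots,B_r\Rightarrow H$. Every variable of a clause occurs in its head $H$, and the heads of distinct clauses have no common instance. A goal is a ground atom $A$. It is *safe* if every atom in its resolution tree is an instance of a head.

The safe goals are the members of the greatest Herbrand model of $\Phi$.

**Definition 2 (Types and Evidence).**
$$\begin{array}{lrcl}
\text{Kind} & K &::=& * \mid K\to K\\
\text{Type} & \tau,F,G &::=& x \mid g \mid \lambda x.\tau \mid \tau\,\tau \mid F\Rightarrow G \mid \forall x{:}K.\,F\\
\text{Evidence} & e &::=& \alpha \mid \kappa\,e_1\cdots e_r \mid \lambda\alpha.e \mid e\,e \mid \mu\alpha.e
\end{array}$$

Types are simply kinded and are taken up to $\beta\eta$-conversion. A symbol of arity $r$ has kind $*^r\to *$. Types of kind $*$ are called *formulas*. Evidence is explicitly typed, but we do not display type abstractions and type applications. A bare $\kappa$ abbreviates its $\eta$-expansion.

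**Definition 3 (Corecursive Resolution).** The judgement $\Gamma\vdash e:F$ over $\Phi$ has the usual $F_\omega$ rules for assumptions, $\Rightarrow$ and $\forall$, together with
$$\frac{\Gamma\vdash e_1:\sigma B_1\quad\cdots\quad\Gamma\vdash e_r:\sigma B_r}{\Gamma\vdash\kappa\,e_1\cdots e_r:\sigma H}\ (\text{Res})\qquad\qquad\frac{\Gamma,\alpha:F\vdash e:F\qquad \mathrm{HNF}(e)}{\Gamma\vdash\mu\alpha.e:F}\ (\text{Mu})$$
Here $(\kappa:B_1,\dots,B_r\Rightarrow H)\in\Phi$, and $\sigma$ substitutes types of kind $*$. The guard $\mathrm{HNF}(e)$ says that $e$ consists of abstractions followed by some $\kappa\,e_1\cdots e_r$.

This is the type system of [8, Appendix B], with quantification extended to all kinds.

Let $\mathrm{ord}(*)=0$ and $\mathrm{ord}(K\to K')=\max(\mathrm{ord}(K)+1,\mathrm{ord}(K'))$. For $k\ge 1$, the calculus $\mathrm{CR}_k$ allows only types whose subexpressions all have kinds of order at most $k$. This restriction also applies to conversion steps. We write $\Gamma\vdash_k F$ if there is evidence for $F$ in $\mathrm{CR}_k$.

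The calculus $\mathrm{CR}_k^{=}$ adds four fresh type constants and extends conversion by three equations, in the manner of type families:
$$\mathsf{Pred}\,(\mathsf{Succ}\,x)=x,\qquad \mathsf{IsZero}\ \mathsf{Zero}=\top,\qquad \mathsf{IsZero}\,(\mathsf{Succ}\,x)=\bot .$$

We use the usual impredicative definitions of $\bot,\top,\wedge,\vee,\exists$ and of Leibniz equality at kind $*$. The *least predicate* closed under given rules is $\lambda\bar x.\,\forall Y.\,\mathrm{Closed}(Y)\Rightarrow Y\bar x$. For arguments of kind $*$, it is available in $\mathrm{CR}_1$.

Polymorphic lemmas do not change what evidence computes.

**Proposition 1.** *If $A$ is a goal and $\vdash e:A$ in $\mathrm{CR}_\omega$, then repeated weak head reduction unfolds $e$ to the resolution tree of $A$.*

The proof is in Appendix A.

## 3 Safety in Arithmetic

The theory $S_2$ has induction for all bounded formulas, in a language that includes the binary length $|x|$ and the function $2^{|x|\cdot|y|}$ [2, 11]. It can carry out polynomial-time constructions, but it does not prove exponentiation total. A number $n$ is a *length* if $2^n$ exists. We put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$.

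The theory $\mathrm Z_{k+1}$ is arithmetic of order $k+1$. It has numbers and $k$ levels of sets, with extensionality, induction and full comprehension.

Terms can grow exponentially during resolution, so we represent them with sharing.

**Definition 4 (Heap).** A heap $h$ is a list of pairwise distinct entries $h(1),\dots,h(m)$, where $h(c)=(g,c_1,\dots,c_r)$, the arity of $g$ is $r$, and $1\le c_i<c$. For a term $t$ and an assignment $\bar d$ of addresses to variables $\bar y$, define $t[\bar d]\mapsto c$ by:

- $y_i[\bar d]\mapsto c$ iff $c=d_i$;
- $g(t_1,\dots,t_r)[\bar d]\mapsto c$ iff there are $\bar c$ with $h(c)=(g,\bar c)$ and $t_i[\bar d]\mapsto c_i$ for all $i$.

**Definition 5 (Trace).** A trace for $(\Phi,A)$ is a heap with addresses $a_0,\dots,a_\ell$ satisfying two conditions. First, $A\mapsto a_0$. Second, for each $i<\ell$ there are a clause with head $H$, a body atom $B$ of that clause, and addresses $\bar d$ such that $H[\bar d]\mapsto a_i$ and $B[\bar d]\mapsto a_{i+1}$.

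The *size* of the trace is $s=m+\ell+1\ge2$. The trace is *stuck* if there are no head $H$ and addresses $\bar d$ with $H[\bar d]\mapsto a_\ell$.

Distinct addresses denote distinct terms, so $A$ is safe exactly when no trace is stuck. We code a trace by a string whose length is at least $s$ and polynomial in $s$. For fixed $\Phi$, the theory $S_2$ proves the following.

- **(U)** An address is matched by at most one head, with a unique assignment to its variables. The failure of unification between two heads is a fixed finite argument, and it remains valid in a heap.
- **(E)** Suppose a trace ends in $a$, that $H[\bar d]\mapsto a$, and that $B$ is a body atom of the same clause. Then the trace extends to one ending in an $a'$ with $B[\bar d]\mapsto a'$. Its size grows by at most a constant $C$, since we only append the missing subterms of $B$.

**Definition 6 (Safety Sentences).** The sentence $\mathrm{Safe}(\Phi,A)$ says that no trace is stuck. The sentence $\mathrm{Safe}_{k,p}(\Phi,A)$ says that there is no stuck trace whose size $s$ is such that $\exp_k(s^p)$ exists.

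**Theorem 1 (Characterisation).** *Let $\Phi$ be a non-overlapping program without existential variables, let $A$ be a ground atom, and let $k\ge1$.*

1. *$A$ has evidence in $\mathrm{CR}_k$ iff $S_2\vdash\mathrm{Safe}_{k,p}(\Phi,A)$ for some $p\ge1$. In particular, $A$ has evidence in $\mathrm{CR}_1$ iff $S_2\vdash\mathrm{Safe}(\Phi,A)$.*
2. *$A$ has evidence in $\mathrm{CR}_\omega$ iff $\mathrm{EA}\vdash\mathrm{Safe}(\Phi,A)$.*
3. *$A$ has evidence in $\mathrm{CR}_k^{=}$ iff $\mathrm Z_{k+1}\vdash\mathrm{Safe}(\Phi,A)$.*

We fix $\Phi$ and $A$ until the proof is complete at the end of Section 6.

## 4 From Evidence to Arithmetic

**Lemma 1 (Soundness).** *If $A$ has evidence in $\mathrm{CR}_k$, then $S_2\vdash\mathrm{Safe}_{k,p}(\Phi,A)$ for some $p$. If it has evidence in $\mathrm{CR}_k^{=}$, then $\mathrm Z_{k+1}\vdash\mathrm{Safe}(\Phi,A)$.*

*Proof.* Fix a derivation in $\mathrm{CR}_k$ and suppose that $(h;a_0,\dots,a_\ell)$ is a stuck trace of size $s$. We derive a contradiction, and then check that the argument formalises.

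*The model.* The truth values are $0,\dots,\ell+1$, with $\ell+1$ meaning true. Interpret $*$ as the disjoint union $\mathcal D$ of the addresses and the truth values. Interpret the other kinds as full function spaces.

Each element of $\mathcal D$ has a *degree*. The degree of a truth value is itself. An address has degree $\ell-i$ if it occurs in $a_0,\dots,a_\ell$ for the last time as $a_i$, and degree $\ell+1$ if it does not occur. Under a given valuation, write $v(F)$ for the degree of the value of $F$. Values are defined as follows:

- $g$ maps $\bar d$ to the address $c$ if $h(c)=(g,\bar d)$, and to the truth value $\ell+1$ if there is no such $c$;
- $F\Rightarrow G$ is the truth value $\ell+1$ if $v(F)\le v(G)$, and the truth value $v(G)$ otherwise;
- $\forall x.F$ is the least of the truth values $v(F)$ as $x$ varies.

This interpretation respects conversion. For every clause and every valuation, we claim:
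$$\text{if } v(H)\le\ell,\ \text{ then } v(B_j)<v(H)\text{ for some } j. \tag{1}$$
If $v(H)\le \ell$, then $H$ evaluates to some $a_i$, where we choose the last such $i$. Its variables therefore have addresses $\bar d$ as values, and $H[\bar d]\mapsto a_i$. The trace is stuck, so $i<\ell$. By (U), step $i$ uses this clause and this assignment. Hence some $B_j$ evaluates to $a_{i+1}$, whose degree is at most $\ell-i-1$. This proves (1).

*The induction.* Let $v(\Gamma)$ be the least degree of an assumption, or $\ell+1$ if there are none. We show that $v(\Gamma)\le v(F)$ for every judgement $\Gamma\vdash e:F$ in the derivation and every valuation. The rules of $F_\omega$ are immediate, and Res follows from (1).

For Mu, the guard shows that the premise is obtained by abstraction rules from an instance of Res. Thus $F$ consists of quantifiers and hypotheses $G_1,\dots,G_q$ in front of some $\sigma H$. Suppose $u=v(F)<v(\Gamma)$. Since $u\le\ell$, we can choose values for the quantified variables so that $v(\sigma H)=u$ and every $v(G_i)>u$. The context $\Gamma,F,G_1,\dots,G_q$ of the Res step then has degree $u$. By induction every $v(\sigma B_j)\ge u$, which contradicts (1).

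It follows that $v(A)=\ell+1$. But $A$ evaluates to $a_0$, whose degree is at most $\ell$.

*Formalisation.* The set $\mathcal D$ has $s+1$ elements. By induction on a fixed kind of order $j$, its elements are coded, as tables, by numbers below $\exp_j(s^p)$ for some constant $p$. The derivation has finitely many kinds. So, for a suitable $p$, the existence of $\exp_k(s^p)$ bounds all the objects involved. The value of each fixed type is then defined by a bounded formula. Bounded comprehension supplies the tables for abstractions, and the least number principle supplies the minima. Both are available in $S_2$. The induction on the derivation is external to $S_2$.

For $\mathrm{CR}_k^{=}$, add an element $\mathsf{Zero}$ to $\mathcal D$ and close freely under $\mathsf{Succ}$. Give the new elements degree $\ell+1$. Interpret $\mathsf{Pred}$ and $\mathsf{IsZero}$ by their equations, and by the truth value $0$ elsewhere. The argument is unchanged. Now $\mathcal D$ is countable, so elements of a kind of order $j$ are coded by sets of level $j$, and the argument takes place in $\mathrm Z_{k+1}$. ∎

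## 5 Classical Reasoning about Evidence

In this section and the next, $\vdash$ denotes derivability in a fixed calculus, either $\mathrm{CR}_k$ or $\mathrm{CR}_k^{=}$. We first express the guard as a modality.

**Definition 7 (Later).** With $\bar y$ listing the variables of each clause, let
$$\rhd\varphi\ =\bigwedge_{(\kappa:B_1,\dots,B_r\Rightarrow H)\in\Phi}\ \forall\bar y.\ (\varphi\Rightarrow B_1)\Rightarrow\cdots\Rightarrow(\varphi\Rightarrow B_r)\Rightarrow H .$$

**Lemma 2.** *For every formula $\varphi$ and every instance of a clause:*

- **(L1)** $\varphi\vdash\rhd\varphi$;
- **(L2)** $\rhd\varphi,\ \varphi\Rightarrow\sigma B_1,\dots,\varphi\Rightarrow\sigma B_r\vdash\sigma H$;
- **(L3)** $\rhd\varphi\Rightarrow\varphi\vdash\varphi$.

*Proof.* (L1) follows from Res, and (L2) from the definition. For (L3), let $F_\kappa$ be the conjunct of $\rhd\varphi$ belonging to $\kappa$. If $\Gamma\vdash u:F_\kappa\Rightarrow\varphi$, then
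$$\Gamma\vdash u\,\big(\mu\alpha.\lambda\beta_1\dots\beta_r.\ \kappa\,(\beta_1(u\,\alpha))\cdots(\beta_r(u\,\alpha))\big):\varphi,$$
and this use of Mu is guarded. So an assumption $F_\kappa$ can be removed from any proof of $\varphi$. The assumption $\rhd\varphi\Rightarrow\varphi$ and all the $F_\kappa$ together prove $\varphi$. Remove the $F_\kappa$ one at a time. ∎

The next lemma lets us establish derivability by arguing in a classical structure. "Definable" always means first-order definable in that structure, with parameters.

**Lemma 3 (Classical Models).** *Suppose $\Gamma\nvdash R$. Then there is a many-sorted classical structure $\mathfrak A$ with a sort for each kind of order at most $k$, and with a predicate $[\,\cdot\,]$ on the sort $*$. It interprets each type as a function of its free variables, treating the free variables of $\Gamma$ and $R$ as constants. It has the following properties.*

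- **(C1)** *$[R]$ is false. If $\Gamma,F_1,\dots,F_q\vdash F$, then $[F_1],\dots,[F_q]$ imply $[F]$ for all values of the variables.*
- **(C2)** *$[\bot]$ is false. $[F\vee G]$ implies $[F]$ or $[G]$. $[\exists x.F]$ implies $[F]$ for some $x$. $[x=y]$ holds iff $x$ and $y$ are the same element.*
- **(C3)** *Every definable relation on sorts of order less than $k$ has the form $[Y\bar x]$ for some element $Y$.*
- **(C4)** *Let $J$ be the least predicate on $*^r$ closed under rules whose side conditions do not mention $J$. If a definable relation is closed under those rules, with each side condition $G$ read as $[G]$, then it contains every $\bar x$ with $[J\bar x]$.*

*Proof.* Take the first-order language without equality that has the predicate $[\,\cdot\,]$ and a function symbol for each type. Its terms denote types by substitution. Translate its formulas into types by
$$[F]^\circ=(F\Rightarrow R)\Rightarrow R,\qquad \mathit{false}^\circ=R,\qquad(\chi\to\psi)^\circ=\chi^\circ\Rightarrow\psi^\circ,\qquad(\forall x.\chi)^\circ=\forall x.\chi^\circ,$$
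defining the other connectives classically. By induction, every translation is *stable*: $(\chi^\circ\Rightarrow R)\Rightarrow R\vdash\chi^\circ$. Hence the set of sentences $\chi$ with $\Gamma\vdash\chi^\circ$ is closed under classical consequence. It does not contain $\mathit{false}$, so it has a model.

Identify elements of this model that satisfy the same formulas with parameters. This preserves truth. It also makes the interpretation respect substitution and conversion, since terms denoting the same type have the same translation.

The translations of (C1) and of the first three statements of (C2) follow from the usual laws of double negation, with $R$ for falsity. Leibniz equality and stability show that $[x=y]$ makes $x$ and $y$ indiscernible, and so identical. The converse is reflexivity.

For (C3), the relation defined by $\chi$ is represented by $Y=\lambda\bar x.\chi^\circ$, by stability. For (C4), assume the translation of the closure hypothesis for $\chi$. Since $G\vdash[G]^\circ$, the predicate $\lambda\bar x.\chi^\circ$ is closed under the original rules. Thus $J\bar x$ implies $\chi^\circ$. By stability, so does $[J\bar x]^\circ$. ∎

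The structure $\mathfrak A$ need not contain a model of arithmetic. It does, however, contain every bounded part of one.

**Definition 8 (Chain).** A chain is a definable linear order on a non-empty subset of the sort $*$, in which every non-empty definable subset has a least and a greatest element.

By (C3), we can quantify over chains inside $\mathfrak A$. A chain may be infinite when viewed from outside.

**Lemma 4 (Arithmetic over a Chain).** *For each chain $L$ there is a model $M$ of $S_2$ with a distinguished initial segment of lengths, called the small numbers. The small numbers include the standard ones and are closed under addition and multiplication. Moreover:*

- **(A1)** *Each interval $[0,b]$ of $M$, with its arithmetic, is interpretable in $\mathfrak A$. It satisfies induction for all properties definable in $\mathfrak A$.*
- **(A2)** *$L$ is definably isomorphic to $[0,N]$ for a small $N$.*
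- **(A3)** *For small $s$, definable subsets of $[0,s]^r$ are coded in $M$. Functions from $[0,s]$ to the sort $*$ can be defined by course-of-values recursion, uniformly in parameters.*
- **(A4)** *For small $s$, the number $\exp_k(s)$ exists in $M$.*

*For $\mathrm{CR}_k^{=}$, we may take $M$ to be the number part of a model of $\mathrm Z_{k+1}$, with all numbers small.*

The proof uses iterated power sets and is given in Appendix B.

## 6 From Arithmetic to Evidence

We now define one candidate lemma $\Theta$. It belongs to $\mathrm{CR}_1$ and depends only on $\Phi$ and $A$.

Let $\mathsf{Stage}$ be the least predicate that contains $\bot$ and is closed under $\rhd$. Stages will serve as heap addresses. A heap is represented by a tuple $X$ of predicates $X_g:*^{r+1}\to *$, where $X_g\,c\,\bar c$ says that address $c$ holds the entry $(g,\bar c)$.

**Definition 9 (Internal Heap).** The formula $\mathsf{Heap}(X,n)$ is the conjunction of the following, for all symbols $g$ and all $g'\ne g$, with $c,\bar c,\bar d$ universally quantified:
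$$\begin{aligned}
&\textbf{(H1)}&& X_g\,c\,\bar c\ \Rightarrow\ \mathsf{Stage}\,c\wedge(c\Rightarrow n),\\
&\textbf{(H2)}&& X_g\,c\,\bar c\ \Rightarrow\ X_g\,c\,\bar d\ \Rightarrow\ n\vee(\bar c=\bar d),\\
&\textbf{(H3)}&& X_g\,c\,\bar c\ \Rightarrow\ X_{g'}\,c\,\bar d\ \Rightarrow\ n.
\end{aligned}$$

The formula $n$ has two roles. It bounds the addresses in use, and it follows from any clash between entries.

**Lemma 5 (Allocation).** *Let $X'$ agree with $X$ except that $X'_g\,d\,\bar d$ is $X_g\,d\,\bar d\vee(d=\rhd n\wedge\bar d=\bar c)$. Then $\mathsf{Stage}\,n,\ \mathsf{Heap}(X,n)\vdash\mathsf{Heap}(X',\rhd n)$.*

*Proof.* Conditions involving only old entries follow from (L1). Those involving only the new entry are immediate. Suppose an old entry has the new address $\rhd n$. Then (H1) gives $\rhd n\Rightarrow n$. So $n$ holds by (L3), and $\rhd n$ holds by (L1), as (H2) and (H3) require. ∎

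Define the formula $t[\bar d]\mapsto_X c$ as in Definition 4, with $X_g\,c\,\bar c$ in place of $h(c)=(g,\bar c)$. Let $\mathsf{Val}_X$ and $\mathsf{Reach}_X$ be the least predicates closed under
$$\frac{X_g\,c\,\bar c\qquad\mathsf{Val}_X\,c_i\,x_i\ \ (\text{all } i)}{\mathsf{Val}_X\,c\,(g\,\bar x)}\qquad\quad\frac{A\mapsto_X c}{\mathsf{Reach}_X\,c}\qquad\quad\frac{\mathsf{Reach}_X\,c\qquad H[\bar d]\mapsto_X c\qquad B[\bar d]\mapsto_X c'}{\mathsf{Reach}_X\,c'}$$
where $H$ and $B$ are the head and a body atom of a clause.

**Definition 10 (Candidate Lemma).**
$$I\varphi\ =\ \exists X,n,c.\ \ \mathsf{Stage}\,n\wedge\mathsf{Heap}(X,n)\wedge\mathsf{Reach}_X\,c\wedge\mathsf{Val}_X\,c\,\varphi\wedge(n\Rightarrow\varphi),$$
$$\Theta\ =\ \forall\varphi.\ I\varphi\Rightarrow\varphi .$$

Informally, $I\varphi$ says that some heap exhibits $\varphi$ as a subgoal of $A$, and that a clash in this heap would prove $\varphi$.

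For the next two lemmas, let $\mathfrak A$ be as in Lemma 3. Given $M$ as in Lemma 4, use (A3) to define elements $\rho_j$ of sort $*$ for small $j$, and to evaluate heaps $h\in M$ of small size:
$$\rho_0=\bot,\qquad\rho_{j+1}=\rhd\rho_j,\qquad \mathrm{ev}_h(c)=g(\mathrm{ev}_h(c_1),\dots,\mathrm{ev}_h(c_r))\ \text{ if } h(c)=(g,\bar c).$$
By induction, extending a heap does not change the values of its old addresses. If $t[\bar d]\mapsto c$, then $\mathrm{ev}_h(c)=t(\mathrm{ev}_h(\bar d))$.

A trace in $M$ is *small* if its size is small. Its *value* is the evaluation of its last address. All inductions below range over bounded parts of $M$, so they are justified by (A1).

**Lemma 6 (Encoding).** *Suppose that no small trace in $M$ is stuck. Then $[I\varphi]$ holds for the value $\varphi$ of every small trace.*

*Proof.* Let the trace be $(h;a_0,\dots,a_\ell)$, with size $s$ and with $m$ heap entries. We will take $n=\rho_m$.

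We first prove the following by induction on $i\le m$:
$$[\rho_i\Rightarrow\psi]\ \text{ holds for the value $\psi$ of every trace of size at most } s+C(m-i). \tag{2}$$
For $i=0$ this is clear, since $\rho_0=\bot$. Assume it for $i<m$, and take a trace of size at most $s+C(m-i-1)$. It is not stuck, so its value is $H(\bar x)$ for a head $H$ that matches its last address. By (E), each body atom $B_j(\bar x)$ is the value of a trace of size at most $s+C(m-i)$. Hence $[\rho_i\Rightarrow B_j(\bar x)]$ for all $j$. By (L2) and (C1), we get $[\rho_{i+1}\Rightarrow H(\bar x)]$. This proves (2), and the case $i=m$ gives $[\rho_m\Rightarrow\varphi]$.

Next we copy $h$ into the calculus. By induction on $j\le m$, we have $[\mathsf{Stage}\,\rho_j]$, and there is an $X$ such that

- $[\mathsf{Heap}(X,\rho_j)]$, and
- $[X_g\,\rho_c\,\rho_{c_1}\cdots\rho_{c_r}]$ for every entry $h(c)=(g,\bar c)$ with $c\le j$.

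The base case uses the empty predicates, and the step is Lemma 5 with (C1).

Fix such an $X$ for $j=m$. Induction on $c$ gives $[\mathsf{Val}_X\,\rho_c\,\mathrm{ev}_h(c)]$. Induction on $i$ gives $[\mathsf{Reach}_X\,\rho_{a_i}]$. Thus $X$, $\rho_m$ and $\rho_{a_\ell}$ witness $[I\varphi]$. ∎

**Lemma 7 (Decoding).** *Suppose that $[I\varphi]$ holds and $[\varphi]$ fails. Then there is a chain $L$ such that $\varphi$ is the value of a small trace in the model $M$ associated with $L$.*

*Proof.* Choose witnesses $X,n,c_0$ by (C2). Since $[n\Rightarrow\varphi]$ holds, $[n]$ fails. By (H2) and (H3), each address therefore holds at most one entry in the relations $[X_g\,c\,\bar c]$.

*The addresses lie in a chain.* For every stage $x$, there is a chain that contains $\bot$ and $x$, and that contains $\rhd y$ for each of its members $y\ne x$. This follows by (C4): start from $\{\bot\}$, and pass from $x$ to $\rhd x$ by appending $\rhd x$ if it is absent. Let $L$ be such a chain for $n$.

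By (C4) again, every stage $x$ either lies in $L$ or satisfies $[\rhd n\Rightarrow x]$. Indeed, $\bot\in L$. If $x\in L\setminus\{n\}$, then $\rhd x\in L$. If $x=n$, then $\rhd x$ satisfies the second alternative. Finally, (L1) shows that $\rhd$ preserves the second alternative.

An address $c$ is a stage with $[c\Rightarrow n]$, by (H1). The second alternative would give $[\rhd n\Rightarrow n]$, and then $[n]$ by (L3). So every address lies in $L$.

*A heap in $M$.* By (A2) and (A3), the set of entries whose components all lie in $L$ is coded in $M$. Working in $M$, we construct a heap $h$ and a partial map $\pi$ from $L$ to its addresses. Both are initially empty. As long as some $c\notin\operatorname{dom}\pi$ holds an entry $(g,\bar c)$ with all $c_i\in\operatorname{dom}\pi$, let $\pi(c)$ be the address of $(g,\pi\bar c)$ in $h$, appending this entry if it is absent. The process stops within $N+1$ rounds.

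Suppose $[X_g\,c\,\bar c]$. Since entries are unique and the process has stopped, $\pi(c)$ is defined iff all $\pi(c_i)$ are defined. In that case $h(\pi c)=(g,\pi\bar c)$. Induction on the term $t$, using (C2), now gives the following, where $\bar d$ lists the values of the variables of $t$:

> (3) Suppose $[t[\bar d]\mapsto_X c]$. Then $\pi(c)$ is defined iff all $\pi(d_i)$ are defined, and in that case $t[\pi\bar d]\mapsto\pi(c)$ in $h$.

*The trace.* Apply (C4) to $\mathsf{Val}_X$. It shows that whenever $[\mathsf{Val}_X\,c\,x]$ holds, $\pi(c)$ is defined and $x=\mathrm{ev}_h(\pi c)$.

Apply (C4) to $\mathsf{Reach}_X$. It shows that whenever $[\mathsf{Reach}_X\,c]$ holds, $\pi(c)$ is defined and is the last address of a trace on $h$ with no repeated address. The base case is (3) for the ground term $A$. In the step, (3) for $H$ shows that $\pi\bar d$ is defined. Every variable of $B$ occurs in $H$, so (3) also applies to $B$. We append $\pi(c')$ to the trace, or cut the trace back to $\pi(c')$ if it already occurs.

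For $c_0$ we obtain a trace with value $\varphi$ and size at most $2N+2$, which is small. ∎

**Lemma 8 (Completeness).** *If $S_2\vdash\mathrm{Safe}_{k,p}(\Phi,A)$, then $\Theta$ and $A$ have evidence in $\mathrm{CR}_k$. If $\mathrm Z_{k+1}\vdash\mathrm{Safe}(\Phi,A)$, then they have evidence in $\mathrm{CR}_k^{=}$.*

*Proof.* Under either hypothesis, no small trace is stuck in a model $M$ supplied by Lemma 4. In the first case this follows from (A4), since $s^p$ is small when $s$ is. In the second case $M$ satisfies $\mathrm{Safe}(\Phi,A)$.

We claim that $\rhd\Theta,\ I\varphi\vdash\varphi$ for a variable $\varphi$. Otherwise Lemma 3 gives a structure in which $[\rhd\Theta]$ and $[I\varphi]$ hold and $[\varphi]$ fails. By Lemma 7, $\varphi$ is the value of a small trace in some $M$. This trace is not stuck, so $\varphi=H(\bar x)$ for a head $H$ that matches its last address. By (E), each body atom $B_j(\bar x)$ is also the value of a small trace. Lemma 6 gives $[I(B_j(\bar x))]$, and hence $[\Theta\Rightarrow B_j(\bar x)]$. Now (L2) gives $[H(\bar x)]$, a contradiction.

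The claim yields $\vdash\rhd\Theta\Rightarrow\Theta$. So $\vdash\Theta$ by (L3).

Finally, suppose $\nvdash A$. Apply Lemma 3 with $R=A$ and Lemma 4 with $L=\{\bot\}$. The atom $A$ is the value of a standard trace with $\ell=0$, so Lemma 6 gives $[IA]$. Together with $[\Theta]$, this gives $[A]$, a contradiction. ∎

*Proof of Theorem 1.* Lemmas 1 and 8 give parts 1 and 3. For the special case $k=1$, note that the size $s$ of a trace is a length. So $S_2$ proves that $2^{s^p}$ exists.

For part 2, $\mathrm{EA}$ contains $S_2$ after a definitional extension, and it proves each $\exp_k$ total. This gives one direction.

Conversely, suppose that $A$ has no evidence in $\mathrm{CR}_\omega$. By part 1, $S_2$ proves none of the sentences $\mathrm{Safe}_{k,1}(\Phi,A)$. By compactness, some model of $S_2$ contains a stuck trace of size $s$ such that $\exp_k(s)$ exists for every standard $k$. The numbers below some $\exp_k(s)$ form an initial segment closed under exponentiation. This segment is a model of $\mathrm{EA}$ and contains the stuck trace. Hence $\mathrm{EA}\nvdash\mathrm{Safe}(\Phi,A)$. ∎

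## 7 Invariants, Equations and Kinds

Theorem 1 lets us establish that evidence exists without analysing loops. A head is *linear* if no variable occurs in it twice.

**Corollary 1 (Regular Invariants).** *Let $\Phi$ be a program with linear heads. Let $\mathcal I$ be a regular tree language of ground atoms, each of the form $\sigma H$ for a clause with all $\sigma B_j\in\mathcal I$. Then every $A\in\mathcal I$ has evidence in $\mathrm{CR}_1$.*

*Proof.* The instances of a linear term form a regular language. So there is a finite algebra that recognises $\mathcal I$ and the set of instances of each subterm of a head. We may assume that each of its elements is the value of a ground term.

The theory $S_2$ can evaluate a heap in this algebra. By induction on subterms and linearity, an address matches a subterm of a head whenever its value indicates so. By induction along a trace, every $a_i$ has a value accepted by $\mathcal I$. The steps of both inductions are finitely many true facts about the algebra. Every accepted value indicates a matching head, so no trace is stuck. Apply Theorem 1. ∎

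This covers both programs of [8, Section 7]. For $\Phi_D$, take all atoms $D\,(S^iZ)\,(S^jZ)$. For the program $\Phi_M$ with mutually nested loops, take all atoms $\mathit{Eq}\ t$ where $t$ is a well-kinded ground type of kind $*$ over its constructors.

For lower bounds we use the usual encoding of Turing machines with universal branching. A configuration is an atom $q(l,r)$. A clause matches the state and the symbols next to the tape head, and its body lists the successor configurations. Accepting states have empty bodies, and rejecting states have no clauses. The goal is the initial configuration.

Provably in $S_2$, a stuck trace of size $s$ yields a rejecting branch with at most $s$ steps. Conversely, a rejecting branch with $t$ steps yields a stuck trace of size $O(t+1)$.

**Corollary 2 (Equations Can Be Necessary).** *Some goal has evidence in $\mathrm{CR}_1^{=}$ but none in $\mathrm{CR}_\omega$.*

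*Proof.* Take a machine that searches exhaustively for a proof of a contradiction in $\mathrm{EA}$ and rejects on finding one. In $\mathrm{EA}$, safety of its goal is equivalent to the consistency of $\mathrm{EA}$. This is provable in $\mathrm Z_2$. By Gödel's second incompleteness theorem [11], it is not provable in $\mathrm{EA}$. ∎

**Theorem 2 (Strict Hierarchy).** *For every $k\ge1$, there are a program and a goal with evidence in $\mathrm{CR}_{k+1}$ but none in $\mathrm{CR}_k$.*

*Proof.* We first show that $\mathrm{CR}_k$ is weaker than $\mathrm{CR}_\omega$. By the recursion theorem, there is a machine that computes its own program $\Phi$ and goal $A$ and then enumerates $\mathrm{CR}_k$-derivations over $\Phi$, with conversions written out. It rejects if it finds a derivation of $A$.

For fixed $k$, the proof of Lemma 1 can be carried out in $\mathrm{EA}$ uniformly in the derivation. For a derivation of length $d$ and a trace of size $s$, all tables are bounded by a tower of exponentials in $s+d$ whose height depends only on $k$. Thus evaluation is elementary, and the induction on the derivation is available in $\mathrm{EA}$.

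Hence $\mathrm{EA}$ proves that a stuck trace would yield a derivation of $A$, and that a derivation of $A$ excludes stuck traces. It therefore proves $\mathrm{Safe}(\Phi,A)$, and $A$ has evidence in $\mathrm{CR}_\omega$. If $A$ had evidence in $\mathrm{CR}_k$, the machine would reject and $A$ would be unsafe.

We next show that a collapse at one level propagates upwards. Suppose that $\mathrm{CR}_k$ and $\mathrm{CR}_{k+1}$ prove the same goals for all programs. Take any $(\Phi,A)$ with evidence in $\mathrm{CR}_{k+2}$, so that $S_2\vdash\mathrm{Safe}_{k+2,p}(\Phi,A)$ for some $p$.

Let $(\Phi',A')$ encode a machine that branches universally over all strings $w$. If $w$ is not a stuck trace for $(\Phi,A)$, it accepts. If $w$ is a stuck trace of size $s$, it counts to $2^{s^p}$ and then rejects.

Provably in $S_2$, a stuck trace for $(\Phi',A')$ of size $s'$ yields one for $(\Phi,A)$ with $2^{s^p}\le s'$. Thus $S_2\vdash\mathrm{Safe}_{k+1,1}(\Phi',A')$. By Theorem 1 and our supposition, $S_2\vdash\mathrm{Safe}_{k,p'}(\Phi',A')$ for some $p'$.

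Now fix a sufficiently large $q$ and argue in $S_2$. Suppose that $(\Phi,A)$ has a stuck trace of size $s$ and that $\exp_{k+1}(s^q)$ exists. Since $k\ge1$, the number $2^{s^q}$ is a length. We can therefore construct the corresponding rejecting branch, and obtain a stuck trace for $(\Phi',A')$ whose size $s'$ satisfies $(s')^{p'}\le2^{s^q}$. Then $\exp_k((s')^{p'})$ exists, a contradiction. So $S_2\vdash\mathrm{Safe}_{k+1,q}(\Phi,A)$, and $A$ has evidence in $\mathrm{CR}_{k+1}$.

Repeating this argument would make $\mathrm{CR}_k$ as strong as $\mathrm{CR}_\omega$, contrary to the first part. ∎

## 8 Related Work

*Corecursive resolution.* The guarded rule, the program $\Phi_D$ and the question about equality axioms come from Fu et al. [8]. Farka, Komendantskaya and Hammond [5] prove soundness for greatest Herbrand models and give incompleteness examples. Basold, Komendantskaya and Li [1] allow hereditary Harrop lemmas and fixpoint terms. Komendantskaya, Rozplokhas and Basold [12] show that cut is not eliminable and develop heuristics for finding lemmas. These works do not determine the set of goals provable with lemmas.

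*Non-looping non-termination.* Fu [7] already types evidence for $D\,Z\,Z$ without equations, using second-order variables. His system $F_2^\mu$ erases to the simply typed $\lambda Y$-calculus and checks productivity separately. Our solution in Section 1 uses only first-order quantifiers, whereas our general calculus also quantifies over formulas. Regular invariants were used as certificates of non-termination by Endrullis and Zantema [4]. Corollary 1 turns their analogue for resolution into guarded evidence.

*The later modality.* Its use in typing recursion is due to Nakano [14], and Visser and Litak [18] study its logic. Basold et al. [1] translate coinductive proofs into a logic that has this modality as a primitive. Lemma 1 uses a finite version of its familiar step-indexed semantics. Definition 7 recovers the modality from the guard.

*Higher-order logic without infinity.* The connection between iterated finite power sets and elementary arithmetic is known in classical logic. The closest result that we know is Pakhomov's conservation theorem [15] for a higher-order set theory that admits finite models. Lemma 4 rests on the RSUV isomorphism [16, 17] and on Gandy's treatment of extensionality [9]. Lemma 3 combines the negative translation with Friedman's trick [6]. The compactness argument for part 2 of Theorem 1 follows Wilkie and Paris [19]. These tools give classical reasoning relative to one fixed formula. The additional step here is the invariant of Section 6, which carries that reasoning along an infinite derivation.

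## 9 Conclusion and Future Work

For ground goals of non-overlapping programs without existential variables, guarded evidence in $F_\omega$ exists exactly when safety is provable in elementary arithmetic. Kinds of order one give the strength of $S_2$, and each further order adds new goals. Equality axioms are unnecessary for $D\,Z\,Z$. In general, however, three equations raise the strength to that of higher-order arithmetic.

**Future Work.** The completeness proof uses impredicative polymorphism. It would be interesting to find an arithmetical description of the goals provable when lemmas quantify only over terms. Our proof also gives no efficient method for finding evidence. A direct compiler from restricted certificates, such as tree automata, would be a first practical step. Finally, both directions of Theorem 1 concern non-overlapping clauses, and overlapping instances need a separate analysis.

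## A Proof of Proposition 1

Weak head reduction contracts a $\beta$-redex, or unfolds $\mu\alpha.e$ to $e[\mu\alpha.e/\alpha]$, in head position. Substitution preserves the guard, so the usual proof of subject reduction applies.

Translate evidence into pure $F_\omega$ with a free variable $z:\forall\varphi.\varphi$. A term $\kappa\,e_1\cdots e_r$ of type $\sigma H$ becomes $z$ instantiated at $\sigma H$. Put $\|\mu\alpha.e\|=(\lambda\beta.\beta)\,\|e\|$, and translate the other constructs homomorphically.

By the guard, $\alpha$ is not free in $\|e\|$. The translation therefore preserves types and commutes with substitution, and $\|e[\mu\alpha.e/\alpha]\|=\|e\|$. Each weak head step becomes a $\beta$-step. Since $F_\omega$ is strongly normalising [10], weak head reduction terminates.

A weak head normal form of atomic type $A$ without free evidence variables must be $\kappa\,e_1\cdots e_r$, where $\sigma H=A$ and $\vdash e_j:\sigma B_j$. The clause is the unique one matching $A$. All its variables occur in $H$, so the $\sigma B_j$ are exactly the ground subgoals of $A$. The same argument applies to each $e_j$. ∎

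## B Proof of Lemma 4

We use the RSUV isomorphism in the following form [16, 17], [3, Chapter VIII]. Let $V^\infty$ be the two-sorted theory of numbers and bounded sets of numbers, with the basic axioms and comprehension for all bounded formulas. In any model of $V^\infty$, the sets, read as binary numerals, form a model of $S_2$. Its operations are given by bounded formulas, and its lengths correspond to the original numbers.

*Operations on chains.* For this proof, allow chains on tuples of arbitrary sorts, modulo a definable equivalence. Lexicographic products of chains are chains.

Let $Y$ be a chain on sorts of order less than $k$. By (C3) we can quantify over relations on $Y$, and between $Y$ and the sort $*$. Recursion along $Y$ is therefore available: induction shows that partial solutions exist and are unique.

Let $\mathcal P(Y)$ consist of the definable subsets of $Y$, up to extensional equality. They are represented in a sort of order one higher. Order them as binary numerals, so that $U<V$ if the greatest element of their symmetric difference belongs to $V$.

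This is a chain. Given a non-empty definable family, downward induction on $i\in Y$ shows that some member has the least restriction to $\{j : j\ge i\}$. The same holds for the greatest restriction.

Sending the $i$-th element of $Y$ to the $i$-th subset embeds $Y$ as an initial segment of $\mathcal P(Y)$. This embedding is definable, because "$j$ belongs to the $i$-th subset" is a relation on $Y$ given by recursion.

*The model.* The elements $\bot$ and $\top$ are distinct, by (C1) and (C2). For standard $p\ge1$, put
$$L_p=(\{\bot,\top\}\times L)^p,\qquad Y_p=\mathcal P^{k-1}(L_p).$$
Padding with least elements makes $L$ an initial segment of $L_1$, and $L_p$ an initial segment of $L_{p+1}$. Hence $Y_p$ is an initial segment of $Y_{p+1}$. Let $\mathcal N=\bigcup_pY_p$.

Each $Y_p$ uses sorts of order less than $k$, so recursion defines the graphs of addition and multiplication on it. These operations are total on $\mathcal N$, because $Y_p\times Y_p$ embeds in $Y_{2p}$ as an ordered set. This is clear for $L_p$, and it passes through $\mathcal P$ because $\mathcal P(Y)\times\mathcal P(Y)\cong\mathcal P(2\times Y)$.

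Take the definable subsets of the $Y_p$ as the bounded sets. A bounded formula with fixed parameters refers to a single $Y_p$, so it is expressible in $\mathfrak A$. Comprehension follows, and we have a model of $V^\infty$. Let $M$ be the associated model of $S_2$.

Each bounded interval of $M$ lies in a chain $\mathcal P(Y_p)$, which gives (A1). Call a number *small* if it lies in the initial segment corresponding to some $L_p$. The small numbers are closed under addition and multiplication, and (A2) holds. They are represented by tuples of sort $*$, so comprehension and recursion give (A3).

By induction along $Y$, the singleton of the $i$-th element has position $2^i$ in $\mathcal P(Y)$. Hence $Y_p$ has $\exp_{k-1}(|L_p|)$ elements, where $|L_p|$ is the number of elements of $L_p$. This number belongs to $\mathcal N$, so it is a length in $M$. This gives (A4).

*With equations.* Let $M$ be the least definable subset of the sort $*$ that contains $\mathsf{Zero}$ and is closed under $\mathsf{Succ}$. The equation for $\mathsf{Pred}$ makes $\mathsf{Succ}$ injective. The equations for $\mathsf{IsZero}$ show that $\mathsf{Zero}$ is not a successor. Induction holds for all definable properties, and recursion defines addition and multiplication.

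Put $K_0=*$ and $K_{j+1}=K_j\to *$. The objects of level $0$ are the members of $M$. For $j<k$, the sets of level $j+1$ are the elements of sort $K_{j+1}$ that respect equality on objects of level $j$. Two such sets are equal if they have the same members of level $j$. By (C3), these levels form a model of $\mathrm Z_{k+1}$.

Recursion along $L$ identifies it with an interval $[0,N]$ of $M$. With all numbers small, (A1), (A3) and (A4) follow from full induction and comprehension. ∎
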